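# The Exact Inertia-Ratio Limit of Inner/Outer Loop Impedance Control with a Payload

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghili's inner/outer loop impedance controller for a manipulator with a payload is known to converge when the inertia ratio $\|M_m^{-1}M_p\|$ lies below a gain-dependent bound. That bound is always less than $1/2$. This paper determines how far it can be raised. For a rigid payload in six degrees of freedom, with an exact model and no restriction on speed, the limit is $\sqrt5-1$.

Below this value, explicit scalar gains give exponential convergence along every motion. Above it, there is a six-joint serial arm on which every choice of gain matrices fails along some fast periodic motion, even though the arm can outweigh the payload by any prescribed factor. This arm uses rescaled Euler angles. The limit is also attained with ordinary roll–pitch–yaw angles if the manipulator inertia may be any smooth positive definite matrix function. For serial arms in ordinary roll–pitch–yaw angles, we place it between $\sqrt5-1$ and $\sqrt2$. For general inertia matrices of order $n\ge2$, the limit is $\sec(\pi/(n+1))$.

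## 1 Introduction

Impedance control [1] prescribes how a manipulator yields to a contact force. A payload mounted beyond the wrist sensor complicates the task, because the sensor also reads the payload's own inertial force. One remedy is to estimate that force and subtract it. Haninger *et al.* [2] report the noise and loss of damping that this can cause. Aghili [3], building on [4], instead includes the payload in the control law. An outer loop integrates a reference acceleration computed from the raw sensor signal, and an inner loop tracks the result. The same structure is used for zero-g emulation of spacecraft [5].

Convergence in [3] requires $\|M_m^{-1}M_p\|\le\kappa(G)$. Here $M_m$ and $M_p$ are the manipulator and payload inertias, and $G$ collects the inner loop gains. A condition of the same kind appears in [5]. These conditions are only sufficient, so they leave open whether the restriction is real. The error equation is also the homogeneous part of the one for inverse dynamics control with an overestimated inertia. In that setting, high-gain arguments are classical [6], and the usual robustness assumption is that the norm of the mismatch is below one [7]. We know of no earlier determination of the exact limit in either setting.

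The matrix $M_m^{-1}M_p$ has positive eigenvalues, but its symmetric part can be indefinite. Products of positive matrices have been studied in terms of the spectra of the factors [8, 9], whereas we need an estimate in terms of the norm of the product. The model for such an estimate is the Haagerup–de la Harpe inequality [10]: a nilpotent contraction of order $k$ has numerical radius at most $\cos(\pi/(k+1))$. Related results for compressed shifts are given in [11, 12].

This paper proves that the exact limit is
$$\sec(\pi/5)=\sqrt5-1\approx1.236 .$$
The number five arises because the inertia matrix of a rigid payload, although of order six, has at most four distinct eigenvalues. In our counterexamples the error cannot be kept small for all motions by any proper linear compensator or locally Lipschitz feedback either. The limit concerns the inertia-weighted inner loop of [3], and Remark 2 shows that a different weighting avoids it.

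Section 2 recalls the controller. Section 3 proves convergence below the limit, and Section 4 constructs the counterexamples and states the main theorem. Section 5 gives two case studies.

## 2 Impedance Control with Inner/Outer Loop

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, in fixed units, and $\mathbf 1$ is an identity matrix. The pose $x$ ranges over an open connected workspace $X\subset\mathbb R^n$. The manipulator and the payload obey
$$M_m\ddot x+h_m=u+f_s,\qquad M_p\ddot x+h_p=f_{\rm ext}-f_s, \tag{1}$$
where $u$ is the control, $f_s$ is the sensor signal and $f_{\rm ext}$ is the external force. All coefficients are smooth, and $M_m(x)$ and $M_p(x)$ are symmetric positive definite.

For a *rigid payload*, $n=6$. The vector $x$ consists of the position of the payload's center of mass and any three orientation parameters, and
$$M_p=\operatorname{diag}\big(m_p\mathbf 1_3,\;L_o^TI_pL_o\big). \tag{2}$$
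Here $L_o(x)$ maps the rates of the orientation parameters to the body angular velocity. This is the model of [3].

The target impedance is $M_d\ddot x+h_d(\dot x,x)=f_{\rm ext}$, where $M_d$ is positive definite and $M_\Delta=M_d-M_p$ is invertible. With $M_t=M_m+M_p$, the controller of [3] is
$$\begin{aligned}
\ddot x^\star&=M_\Delta^{-1}(f_s-h_d+h_p), & f^\star_{\rm ext}&=f_s+h_p+M_p\ddot x^\star,\\
u&=M_t\ddot x^\star+h_m+h_p-f^\star_{\rm ext}+M_tv, & v&=G_pe+G_d\dot e .
\end{aligned} \tag{3}$$
Here $e=x^\star-x$, and the gains $G_p,G_d$ are symmetric positive definite. Write $z=\operatorname{col}(e,\dot e)$, $G=[G_p\ \ G_d]$ and
$$\Delta(x)=M_m^{-1}(x)M_p(x).$$
Substituting (3) into (1) gives
$$\ddot e+\big(\mathbf 1+\Delta(x)\big)v=0, \tag{4}$$
$$M_d\ddot x+h_d=f_{\rm ext}-M_\Delta\ddot e. \tag{5}$$
Thus $M_\Delta\ddot e$ is the impedance error. Conversely, any smooth motion in $X$ and any solution of (4) along it form a closed-loop solution, with $f_{\rm ext}$ defined by (5).

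We say that gains $G$ *tolerate* a number $\delta$ on a class of models if the following holds. For every model in the class with $\sup_X\|\Delta\|\le\delta$, every closed-loop solution that remains in $X$ for $t\ge0$ satisfies $z\to0$. The *inertia-ratio limit* $\kappa^\star$ of the class is the supremum of the numbers tolerated by some $G$.

The analysis in [3] shows that $G$ tolerates every $\delta<\kappa(G)$, where $\kappa(G)$ is computed from a Lyapunov equation. Appendix B shows that $\kappa(G)<1/2$ for all $G$.

## 3 Convergence Below the Limit

We use the following inequality, which is proved in Appendix A.

**Lemma 1.** *Let $W$ and $M$ be symmetric positive definite, and let $M$ have at most $k$ distinct eigenvalues. Then, for every vector $y$,*
$$y^TWMy\ \ge\ -\cos\frac{\pi}{k+1}\,\|WM\|\,\|y\|^2 .$$

Suppose that $\|\Delta\|\le\delta$ on $X$ and that each $M_p(x)$ has at most $k$ distinct eigenvalues. Take $G_p=g_p\mathbf 1$ and $G_d=g_d\mathbf 1$, and put $\lambda=g_p/g_d$ and $p=g_pe$. In the variables $(p,v)$, equation (4) reads
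$$\dot p=\lambda(v-p),\qquad \dot v=-g_d(\mathbf 1+\Delta)v+\lambda(v-p).$$
For $V=\frac12(\|p\|^2+\|v\|^2)$, Lemma 1 gives
$$\begin{aligned}
\dot V&=-g_d\,v^T(\mathbf 1+\Delta)v+\lambda\|v\|^2-\lambda\|p\|^2\\
&\le-g_d\Big(1-\delta\cos\frac{\pi}{k+1}-\frac{g_p}{g_d^2}\Big)\|v\|^2-\lambda\|p\|^2 .
\end{aligned} \tag{6}$$
If the bracket is positive, $V$ decays exponentially. So does $\ddot e$, since $\|\ddot e\|\le(1+\delta)\|v\|$. This proves the first theorem.

**Theorem 1.** *Let $M_p(x)$ have at most $k\ge2$ distinct eigenvalues at each $x\in X$. If the gains are scalar and*
$$\sup_X\|\Delta\|<\Big(1-\frac{g_p}{g_d^2}\Big)\sec\frac{\pi}{k+1},$$
*then $z$ and $\ddot e$ tend to zero exponentially, uniformly over all motions in $X$. The same holds for the impedance error if $M_\Delta$ is bounded. For a rigid payload, one may take $k=4$.*

**Remark 1.** Suppose one of $M_m$, $M_p$ is a constant matrix $M$. The substitution $e\mapsto M^{1/2}e$ then makes $\Delta$ symmetric positive definite. The identity in (6) gives $z\to0$ for every payload whenever $g_d^2>g_p$. With such gains, instability therefore requires both inertias to vary along the motion.

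**Remark 2.** Replacing $M_tv$ by $M_mv$ in (3) turns (4) into $\ddot e+v=0$, which removes the restriction in the exact model. This change is not available when the excess inertia is an unknown modeling error. For an inverse dynamics controller that uses $\hat M>M$, the homogeneous error equation is (4) with $M_m=M$ and $M_p=\hat M-M$.

## 4 Instability Above the Limit

### 4.1 A Two-Pose Test

Consider a model with bounded $\Delta$, and suppose that two poses $x_A,x_B\in X$ satisfy
$$\det\Big(\mathbf 1+\tfrac12\Delta(x_A)+\tfrac12\Delta(x_B)\Big)<0. \tag{7}$$
We exploit (7) by averaging over fast alternation between the poses, a standard device for switched systems [13].

Join $x_A$ to $x_B$ by a smooth path $\Gamma:[0,1]\to X$. Let $\Pi:\mathbb R\to[0,1]$ be a smooth function of period one that takes each of the values $0$ and $1$ for almost half of the period. For $0\le\sigma\le1$, consider the motion $x(t)=\Gamma(\sigma\Pi(\Omega t))$. Put
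$$B_\sigma(\tau)=\mathbf 1+\Delta\big(\Gamma(\sigma\Pi(\tau))\big),$$
and let $\bar B_\sigma$ be its mean. By (7), $\det\bar B_1<0$ if the transitions of $\Pi$ are short enough. On the other hand, $\det\bar B_0=\det M_t(x_A)/\det M_m(x_A)>0$.

*Constant gains.* Take $\sigma=1$. Equation (4) has the form $\dot z=F(\Omega t)z$. The mean $\bar F$ has the monic characteristic polynomial
$$\det\big(s^2\mathbf 1+\bar B_1(sG_d+G_p)\big).$$
This polynomial is negative at $s=0$, so it has a root $s_0>0$. The transition matrix over one period is $\mathbf 1+\Omega^{-1}\big(\bar F+O(\Omega^{-1})\big)$. It has an eigenvalue $1+(s_0+o(1))/\Omega$, which lies outside the unit circle for large $\Omega$.

Hence (4) has an exponentially growing solution along this motion, which we call $x_0(t)$. Its second derivative $\ddot e$ cannot be bounded. Since $M_\Delta^{-1}$ is bounded on the path, the impedance error is unbounded too.

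The instability persists if the force is prescribed instead of the motion. Under the periodic force $f_{\rm ext}=M_d\ddot x_0+h_d(\dot x_0,x_0)$, the system (4)–(5) has the periodic solution $(x,z)=(x_0,0)$. Its linearization is block triangular, and the $z$-block is the system just studied. There is thus a Floquet multiplier outside the unit circle, and the periodic solution is Lyapunov unstable.

*Other feedback laws.* Now let $v$ in (3) be any causal function of $z$. Call the law *regular* if, for all $R,T>0$, there is a constant $C$ independent of the motion such that
$$\sup_{[0,T]}\|z\|\le R\quad\Longrightarrow\quad \sup_{[0,T]}\|v\|+\operatorname{Var}_{[0,T]}v\le C,$$
where $\operatorname{Var}$ is total variation. By (4), bounded $z$ and $v$ give bounded $\dot z$. Therefore finite-dimensional proper linear compensators, including PID, are regular. So are locally Lipschitz maps $v(z)$, and sample-and-hold laws with a fixed period and a locally bounded update rule. Ideal sliding-mode laws are not covered.

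By continuity, there are a value of $\sigma$ and a unit vector $y$ with $y^T\bar B_\sigma=0$. The function $\Phi(\tau)=\int_0^\tau y^TB_\sigma$ is then periodic, so $\|\Phi\|\le K$ for some $K$. Given $R>\eta>0$, take $e(0)=0$, $\dot e(0)=\eta y$ and $T=3R/\eta$.

Suppose that $\|z\|\le R$ on $[0,T]$. Integrating (4) by parts gives
$$|y^T\dot e(t)-\eta|=\frac1\Omega\Big|\Phi(\Omega t)v(t)-\int_0^t\Phi(\Omega s)\,dv(s)\Big|\le\frac{KC}{\Omega}.$$
For $\Omega\ge2KC/\eta$, this implies $y^Te(T)\ge\eta T/2>R$, a contradiction. We have established the following.

**Lemma 2.** *Let $\Delta$ be bounded on $X$ and let (7) hold.*

*(a) For all gains $G$, there is a periodic motion along which (4) has an exponentially growing solution with unbounded impedance error. The corresponding periodic solution of the closed loop is Lyapunov unstable.*

*(b) For every regular law and all $R>\eta>0$, there are a periodic motion and an initial error of norm $\eta$ from which no solution remains in $\|z\|\le R$.*

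To apply the test, let $S$ be the $k\times k$ lower shift matrix, with entries $S_{j+1,j}=1$ and zeros elsewhere. The eigenvalues of $\frac12(S+S^T)$ are $\cos(j\pi/(k+1))$ for $j=1,\dots,k$. Given $\delta>\sec(\pi/(k+1))$, choose $\delta_0<\delta$ such that
$$\delta_0\cos\frac{2\pi}{k+1}<1<\delta_0\cos\frac{\pi}{k+1}.$$
Then $\mathbf 1-\frac{\delta_0}{2}(S+S^T)$ is nonsingular and has exactly one negative eigenvalue. So (7) holds whenever, in some orthonormal basis, $\Delta(x_A)$ and $\Delta(x_B)$ are sufficiently close to
$$-\delta_0S\oplus0\qquad\text{and}\qquad-\delta_0S^T\oplus0, \tag{8}$$
respectively. It remains to realize (8) while keeping $\|\Delta\|\le\delta$ on the whole workspace.

### 4.2 A Serial Arm That Attains the Limit

The arm has three prismatic joints, with displacements $r_1,r_2,r_3$ along orthonormal directions $\ell_1,\ell_2,\ell_3$. They are followed by a gimbal with attitude $R=R_x(\phi)R_y(\theta)R_z(\psi)$. The payload's center of mass is at the center of the gimbal. For these roll–pitch–yaw angles,
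$$L_o=R_z(\psi)^T\begin{bmatrix}\cos\theta&0&0\\0&1&0\\ \sin\theta&0&1\end{bmatrix}. \tag{9}$$

Take $k=4$, $m_p=1$ and $I_p=\mathbf 1_3$. Order the joint coordinates as $q=(\phi,r_3,\theta,\psi,r_1,r_2)$. At zero angles, the payload inertia in these coordinates is $\mathbf 1_6$.

*Link inertias.* For small $\gamma>0$, let
$$N=\big(\gamma\mathbf 1-\gamma^2(S+S^T)\big)^{-1}=\gamma^{-1}\big(\mathbf 1+O(\gamma)\big).$$
Regard $N$ as a quadratic form in $(\dot\phi,\dot r_3,\dot\theta,\dot\psi)$. With $\omega=(\dot\phi,\dot\theta,\dot\psi)$, write it as
$$m\dot r_3^2+2\dot r_3\,\nu^T\omega+\omega^TI_0\,\omega. \tag{10}$$
Here $m=\gamma^{-1}(1+O(\gamma))$, $\nu=O(1)$ and $I_0=\gamma^{-1}(\mathbf 1_3+O(\gamma))$.

Choose $\ell_3$ perpendicular to $\nu$, and set $c=(\ell_3\times\nu)/m$, so that $m\,c\times\ell_3=\nu$. Give the sixth link mass $m$, center of mass $c$, and inertia $I_0$ about the gimbal center. At zero angles and with $\dot r_1=\dot r_2=0$, twice its kinetic energy is exactly (10). Since $c=O(\gamma)$, its central inertia is $\gamma^{-1}(\mathbf 1_3+O(\gamma))$. This satisfies the strict triangle inequalities, so the link is a physical rigid body.

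The second link moves only with $r_1$ and $r_2$. Let its mass tend to infinity, and let the inertias of links 1, 3, 4 and 5 tend to zero. The inverse joint-space inertia at zero angles then tends to $N^{-1}\oplus0_2$.

Now divide all link inertias by $\delta_0$. The ratio $\Delta^q$, computed in the coordinates $q$, depends continuously on the angles and does not depend on $r$. We can therefore fix finite positive link inertias and a small $h>0$ such that
$$\Big\|\Delta^q-\delta_0\big(\gamma\mathbf 1-\gamma^2(S+S^T)\big)\oplus0_2\Big\|\le\gamma^7
\quad\text{for }|\phi|,|\theta|,|\psi|\le2h. \tag{11}$$

*Orientation parameters.* Let $\rho(s)=\gamma^{-2s/h}$, and rescale each angle separately:
$$x=\Big(\int_0^\phi\rho^{-1}ds,\ \ r_3,\ \int_0^\theta\rho\,ds,\ \int_0^\psi\rho^2ds,\ \ r_1,\ \ r_2\Big).$$
This is a smooth minimal representation of the pose, and $M_p$ has the form (2) up to the order of the coordinates. If $\dot x=D\dot q$, then $\Delta=D\Delta^qD^{-1}$.

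On the segment $\phi=\theta=\psi=s\in[-h,h]$, we have
$$D=\operatorname{diag}(\rho^{-1},1,\rho,\rho^2,1,1),\qquad \gamma^2\le\rho\le\gamma^{-2}.$$
The condition number of $D$ is at most $\gamma^{-6}$, so (11) gives
$$\Delta=-\delta_0\gamma^2\big(\rho S+\rho^{-1}S^T\big)\oplus0_2+O(\gamma).$$
Since $\gamma^2(\rho+\rho^{-1})\le1+\gamma^4$, we obtain $\|\Delta\|<\delta$ on the segment for small $\gamma$. Take $X$ to be a connected neighborhood of the segment on which this inequality and (11) hold.

At $s=h$ and $s=-h$, the matrix $\Delta$ is within $O(\gamma)$ of the two matrices in (8). Hence (7) holds. By (11), all eigenvalues of $\Delta$ are $O(\gamma)$, which means that $M_p\le O(\gamma)M_m$ on $X$.

### 4.3 Roll–Pitch–Yaw Angles and General Inertias

We next keep the coordinates fixed and design $M_m(x)$. Let $\epsilon>0$ be small. Suppose that $M_p(x_A)$ has orthonormal eigenvectors $u_1,\dots,u_k$ whose eigenvalues satisfy
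$$d_{j+1}<\epsilon^2d_j,\qquad j=1,\dots,k-1. \tag{12}$$
Put $U_A=[u_1\ \cdots\ u_k]$ and
$$E_A=\sum_{j<k}d_j^{-1}\big(u_{j+1}u_j^T+u_ju_{j+1}^T\big).$$
At $x_A$ we have
$$E_AM_p=U_ASU_A^T+\sum_{j<k}\frac{d_{j+1}}{d_j}u_ju_{j+1}^T .$$
In the same basis, $M_p^{1/2}E_AM_p^{1/2}$ is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{d_{j+1}/d_j}$. Therefore, on a neighborhood of $x_A$,
$$\|E_AM_p-U_ASU_A^T\|<\epsilon^2,\qquad\|M_p^{1/2}E_AM_p^{1/2}\|<2\epsilon. \tag{13}$$

Suppose that a second pose $x_B$ also satisfies (12). Suppose further that its matrix $U_B$ is, to within $O(\epsilon)$, the matrix $U_A$ with its columns in reverse order. Define $E_B$ in the same way.

Choose smooth cutoffs $\chi_A,\chi_B$ with values in $[0,1]$, equal to one at $x_A$ and $x_B$ respectively. Their supports are to be disjoint and to lie in the neighborhoods where (13) and its analogue hold. Define
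$$M_m^{-1}(x)=\delta_0\big(3\epsilon M_p^{-1}(x)-\chi_A(x)E_A-\chi_B(x)E_B\big).$$
By (13), throughout $X$,
$$\delta_0\epsilon M_p^{-1}\le M_m^{-1}\le5\delta_0\epsilon M_p^{-1},\qquad\|\Delta\|\le\delta_0(1+3\epsilon+\epsilon^2).$$
Thus $M_m$ is smooth and positive definite, and $M_p\le5\delta_0\epsilon M_m$. Reversing the order of the basis turns $S$ into $S^T$, so (8) holds to within $O(\epsilon)$. For small $\epsilon$ we obtain both (7) and $\sup_X\|\Delta\|\le\delta$.

The required poses exist in the following two cases.

*General inertias, $k=n$.* Take $X=\mathbb R^n$ and let $M_p$ be diagonal with entries $\exp(-jx_1)$, $j=1,\dots,n$. Use the poses with $x_1=\pm3\log(1/\epsilon)$.

*A rigid payload in roll–pitch–yaw angles, $k=4$.* Take $X=\{|\theta|<\pi/2\}$ and a slender rod with $m_p=\epsilon^6$ and $I_p=\operatorname{diag}(\epsilon^9,1,1)$. Let $b_t$ be a unit translational direction. In the space of angle rates, let
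$$b_\pm=(1,0,\pm1)/\sqrt2,\qquad b_0=(0,1,0).$$
By (9), at $\theta=\pm\pi/2$ the matrix $L_o^TI_pL_o$ has eigenvectors $b_\pm,b_0,b_\mp$ with eigenvalues $2,\beta,0$. Here $\beta=\epsilon^9\sin^2\psi+\cos^2\psi$ can take any value in $[\epsilon^9,1]$. We make the following choices.

| Pose | $\theta$ | $\beta$ | Eigenvectors | Eigenvalues |
|---|---|---|---|---|
| $A$ | $\pi/2$ | $\epsilon^9$ | $b_+,\ b_t,\ b_0,\ b_-$ | $2,\ \epsilon^6,\ \epsilon^9,\ 0$ |
| $B$ | $-\pi/2$ | $\epsilon^3$ | $b_-,\ b_0,\ b_t,\ b_+$ | $2,\ \epsilon^3,\ \epsilon^6,\ 0$ |

The two lists of eigenvectors are in opposite order, and both rows satisfy (12). The rotational eigenvalues are simple. Moving each pose slightly into $X$ therefore preserves (12) and changes the eigenvectors by less than $\epsilon$.

### 4.4 A Serial Arm in Roll–Pitch–Yaw Angles

Return to the mechanism of Section 4.2, with the slides along the base axes and $x=(r,\phi,\theta,\psi)$. Fix $\sqrt2<\delta_0<\delta$. With $\hat e_i$ denoting the coordinate unit vectors, define the body-fixed orthonormal triad
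$$a=(\hat e_3+\hat e_1)/\sqrt2,\qquad b=\hat e_2,\qquad d=a\times b=(\hat e_3-\hat e_1)/\sqrt2 .$$
Take $m_p=1$ and $I_p=\epsilon^2aa^T+\epsilon^{-2}(\mathbf 1-aa^T)$. Give the sixth link mass $1/\epsilon$, central inertia $I_p/\epsilon$ and center of mass $c=\delta_0(a/\epsilon-\epsilon d)$. For the moment, neglect the other links.

Let $C$ be the cross-product matrix of $c$. In body velocities, the inertia of the link is
$$\epsilon^{-1}H^T\operatorname{diag}(\mathbf 1,I_p)H,\qquad H=\begin{bmatrix}\mathbf 1&-C\\0&\mathbf 1\end{bmatrix}.$$
Using $Ca=-\delta_0\epsilon b$, we find that the inertia ratio in body velocities is
$$\Delta^{\rm body}=\epsilon\begin{bmatrix}\mathbf 1+CI_p^{-1}C^T&C\\ I_p^{-1}C^T&\mathbf 1\end{bmatrix}
=\delta_0\begin{bmatrix}0&db^T-bd^T\\-ab^T&0\end{bmatrix}+O(\epsilon).$$
Its norm is $\delta_0+O(\epsilon)$. In the coordinates $x$, we have $\Delta=L^{-1}\Delta^{\rm body}L$ with $L=\operatorname{diag}(R^T,L_o)$. This matrix $L$ is orthogonal when $\theta=0$.

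Take the poses $(\phi,\theta,\psi)=(0,0,0)$ and $(\pi,0,\pi)$. At the first, $L=\mathbf 1$. At the second, $R=\operatorname{diag}(-1,1,-1)$ and $L_o=\operatorname{diag}(-1,-1,1)$. Hence
$$\tfrac12\big(\Delta(x_A)+\Delta(x_B)\big)=\delta_0\begin{bmatrix}0&db^T-b\hat e_3^T/\sqrt2\\-\hat e_3b^T/\sqrt2&0\end{bmatrix}+O(\epsilon).$$
The determinant in (7) is $1-\delta_0^2/2+O(\epsilon)$, which is negative for small $\epsilon$.

Fix such an $\epsilon$ for which also $\|\Delta^{\rm body}\|<\delta$. The matrix $\Delta$ is periodic in $\phi,\psi$ and independent of $r$. By continuity, both (7) and $\|\Delta\|<\delta$ therefore hold on a slab $|\theta|<\theta_0$ when the other five links have small positive inertias.

### 4.5 The Inertia-Ratio Limit

Theorem 1, with $g_p/g_d^2\to0$, gives $\kappa^\star\ge\sec(\pi/(k+1))$. Lemma 2, applied to the three constructions, gives the upper bounds. Together they prove the main result.

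**Theorem 2.** *The inertia-ratio limit of the controller (3) has the following values.*

*(i) For rigid payloads, $\kappa^\star=\sqrt5-1$. The value is unchanged if the class is restricted to six-joint serial arms with arbitrary orientation parameters. It is also unchanged if the class is restricted to roll–pitch–yaw angles with arbitrary smooth positive definite $M_m$.*

*(ii) For arbitrary smooth positive definite $M_m$ and $M_p$ of order $n\ge2$, $\kappa^\star=\sec(\pi/(n+1))$.*

*(iii) For rigid payloads on six-joint serial arms in roll–pitch–yaw angles, $\sqrt5-1\le\kappa^\star\le\sqrt2$.*

*In each case, for every $\delta$ above the stated upper bound, a single model with $\sup_X\|\Delta\|\le\delta$ has both properties in Lemma 2. In cases (i) and (ii), this model can also be made to satisfy $M_p\le\mu M_m$ for any prescribed $\mu>0$.*

## 5 Case Studies

### 5.1 The Experiment of [3]

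The experiment in [3] uses a 16 kg payload. For the test vector $y=(0,1,2,0,0,0)$ and the reported nominal manipulator inertia,
$$y^TM_py=80,\qquad y^TM_my=69.26-4(19.83)+4(38.89)=145.5 .$$
Thus $\|\Delta\|\ge\lambda_{\max}(\Delta)\ge80/145.5>0.54$. Since $\kappa(G)<1/2$, no gains bring this experiment within the sufficient condition of [3].

By comparison, Theorem 1 admits every ratio up to $0.927$ with critically damped gains, for which $g_d^2=4g_p$. We make no claim about the ratio over the whole workspace of that robot, which is not reported.

### 5.2 A Spinning Wrist

Section 4 uses fast motions and extreme parameters in order to defeat all gains near the limit. For given gains, a steady spin can already cause instability, much as it does in an asymmetric rotor.

Use the gimbal (9) with $\phi=\theta=0$ and $\psi=\omega t$. Place the centers of mass of links 4–6 at its center. Let the spin axis be a principal axis of link 6 and of the payload. Let links 4 and 5 contribute a small multiple of the identity to the $(\phi,\theta)$ block of $M_m$.

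This block then decouples from the other coordinates. Its inertias are $QM_{m0}Q^T$ and $QM_{p0}Q^T$, where $Q$ is the planar rotation through $\omega t$. Any positive definite $2\times2$ matrices $M_{m0},M_{p0}$ can occur, because the third principal moments can be chosen to satisfy the triangle inequalities.

Put $Z=\mathbf 1+M_{m0}^{-1}M_{p0}$ and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. With scalar gains, the substitution $e=Q\xi$ makes this block of (4) time invariant. Its monic characteristic polynomial is
$$P(s)=\det\big((s\mathbf 1+\omega J)^2+Z\,(g_d(s\mathbf 1+\omega J)+g_p\mathbf 1)\big).$$
There is an exponentially growing solution whenever
$$P(0)=\omega^4-g_d(Z_{12}-Z_{21})\,\omega^3-g_p\omega^2\operatorname{tr}Z+(g_p^2+g_d^2\omega^2)\det Z<0 .$$

For example, take
$$M_{m0}=\begin{bmatrix}0.1&0\\0&2\end{bmatrix},\qquad M_{p0}=\begin{bmatrix}0.2&0.4\\0.4&1\end{bmatrix}\quad\text{kg m}^2,$$
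with critically damped gains $g_p=\omega_n^2$ and $g_d=2\omega_n$. At $\omega=3\omega_n$,
$$P(0)=(81-205.2-40.5+136.9)\,\omega_n^4=-27.8\,\omega_n^4 .$$
The loop is therefore unstable, although by Remark 1 it is stable with the inertias frozen at any pose.

The spin can also be arbitrarily slow if the norm of the ratio is large. Take
$$M_{m0}=\operatorname{diag}(1,\epsilon^{-2}),\qquad M_{p0}=\Lambda\begin{bmatrix}2\epsilon&1\\1&2/\epsilon\end{bmatrix}.$$
As $\epsilon\to0$, $P(0)$ tends to $(\omega^2-g_p)^2+g_d^2\omega^2-\Lambda g_d\omega^3$. For any scalar gains and any $\omega>0$, this is negative once $\Lambda$ is large.

## 6 Conclusions

For rigid payloads, the admissible inertia ratio of the controller in [3] can be raised from less than $1/2$ to any value below $\sqrt5-1$, and no gains admit a value above it. The counterexamples at this limit work with payloads that are arbitrarily light relative to the arm. Their instability comes from the changing misalignment of the two inertia matrices.

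The upper bounds allow motions that are fast relative to the feedback, so they do not exclude better guarantees under a speed limit. The exact constant for serial arms in ordinary roll–pitch–yaw angles remains undetermined within $[\sqrt5-1,\sqrt2]$.

## Appendix A: Proof of Lemma 1

*Reduction to order $k$.* Let $y\ne0$. The projections of $y$ onto the eigenspaces of $M$ span an $M$-invariant subspace that contains $y$ and has dimension at most $k$. Let the columns of $U$ be an orthonormal basis of it. Then
$$U^TWMU=(U^TWU)(U^TMU).$$
This matrix has positive eigenvalues and norm at most $\|WM\|$. After normalizing and padding with zeros, it suffices to prove
$$-y^TTy\le\cos\frac{\pi}{k+1}\,\|y\|^2 \tag{14}$$
for a real $k\times k$ contraction $T$ with real nonnegative eigenvalues.

For nilpotent $T$, (14) follows from [10], and for a compressed shift with one repeated eigenvalue it follows from the computation in [12]. We give a direct proof of the general case.

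*Partial sums.* By an orthogonal change of basis, we may assume that $T$ is lower triangular with $T_{jj}\ge0$. Changing the signs of basis vectors, we may also assume $y_j\ge0$. Put $w=-Ty$ and $w_j^+=\max(w_j,0)$.

Apply $-T$ to the vector $(y_1,\dots,y_{j-1},0,\dots,0)$. The first $j-1$ entries of the image are $w_1,\dots,w_{j-1}$. The $j$th entry is $w_j+T_{jj}y_j$, whose absolute value is at least $w_j^+$. Since $T$ is a contraction,
$$\sum_{i\le j}(w_i^+)^2\le\sum_{i<j}y_i^2,\qquad j=1,\dots,k. \tag{15}$$
In particular, $w_1^+=0$.

*Weights.* Let $\alpha=\pi/(k+1)$ and, for $2\le j\le k+1$, put
$$c_j=\frac{\sin j\alpha}{\sin(j-1)\alpha}=\cos\alpha+\sin\alpha\,\cot(j-1)\alpha .$$
These numbers decrease strictly to $c_{k+1}=0$. Multiply (15) by $c_j-c_{j+1}$ and sum over $2\le j\le k$ to get
$$\sum_{j=2}^kc_j(w_j^+)^2\le\sum_{j=1}^{k-1}c_{j+1}y_j^2 .$$
Consequently,
$$2y^Tw\le\sum_{j=2}^k\Big(\frac{y_j^2}{c_j}+c_j(w_j^+)^2\Big)
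\le\sum_{j=1}^k\frac{\sin(j-1)\alpha+\sin(j+1)\alpha}{\sin j\alpha}\,y_j^2=2\cos\alpha\,\|y\|^2 .$$
This is (14). ∎

## Appendix B: The Earlier Bound

The bound in [3] is $\kappa(G)=1/(2\|G\|\lambda_{\max}(P))$, where $P>0$ solves
$$PA+A^TP=-\mathbf 1,\qquad A=\begin{bmatrix}0&\mathbf 1\\-G_p&-G_d\end{bmatrix}.$$
Partition $P$ into $n\times n$ blocks. The upper left block of the equation is $P_{12}G_p+G_pP_{12}^T=\mathbf 1$. Multiplying by $G_p^{-1}$ and taking the trace gives $2\operatorname{tr}P_{12}=\operatorname{tr}G_p^{-1}>0$.

The trace of the whole equation gives $\operatorname{tr}(PA)=-n$. With $D_0=[0\ \ \mathbf 1]^T$, this reads
$$\operatorname{tr}(GPD_0)=n+\operatorname{tr}P_{12}>n .$$
The left side is at most $n\|G\|\lambda_{\max}(P)$. Hence $\kappa(G)<1/2$. ∎
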